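# How Many Means and Medians a Cost Function Needs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mode, mean and median estimation are applied here to features of the state, each chosen in the light of earlier answers. The problem is to find how many such estimates give finite relative error for a given metric cost function. For means the number lies between $s$ and $\lfloor s\rfloor+1$, where $s$ is the Assouad dimension of the cost function. It is therefore exactly $\lceil s\rceil$ unless $s$ is an integer. When $s$ is finite, a fixed finite list of means makes the relative error as small as desired. For the same cost functions the number of medians is $k$ or $k+1$, where $k$ is the Nagata dimension, and no sequence of convex estimates has total dimension below $k$. Modes never suffice on an uncountable state space.

A vision system seldom keeps the whole posterior distribution of a label. It keeps a few numbers, such as means or medians of some coordinates, and reports a label computed from them. Sher [Sher86] observed that each such technique is exactly right for very few cost functions, and he proposed relative error as the measure of what is lost otherwise. He left open the relative error of mean and median estimation, and what happens outside a given coordinate system. The question taken up here is: "If the coordinates may be chosen freely, which cost functions can mean and median estimation serve with finite relative error, and how many coordinates does it take?" For metric costs the answers are two classical dimensions.

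## 1. Previous Work and Estimation

The case of zero error is well understood. The mean is optimal for the Bregman divergences [Savage71] [Banerjee05], and the median for differences of a monotone function [Gneiting11]. The number of statistics needed for an exactly optimal decision is studied as elicitation complexity [Lambert08] and convex calibration dimension [Ramaswamy16] [Finocchiaro21]. That number is often large: it is $N-1$ for the 0-1 cost on $N$ labels. It can be lowered by restricting the posteriors [Nueve24]. For one particular technique, the coordinatewise median, the approximation ratio in $\ell_q$ spaces is bounded in [Gravin25].

The closest work on means is [Backurs15], on sparse recovery from linear measurements in a normed space. Under additional hypotheses it bounds the number of measurements above and below in terms of a doubling dimension, up to logarithmic factors. It also gives a randomized sketch of constant size for the Euclidean 1-median. The results here are deterministic, hold for every metric, and fix the number to within one. That some finite number of means gives finite error for a doubling metric already follows from Assouad's embedding theorem [Assouad83].

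The closest work on medians is geometric. Finite Nagata dimension yields nested covers [Lang05] and good linear orders [Erschler21]. It also determines, to within one, how many trees are needed to cover a metric [Chen26]. Hölder maps into a Euclidean space of that dimension are built in [David23]. None of these papers concerns estimation. Other borrowed ideas are credited where they are used.

## 2. Terminology

The states form a complete separable metric space $S$, and its metric $\delta$ is the cost function. To avoid questions of measurability, a *posterior* $P$ is a probability distribution with finite support. The expected cost of reporting $x$ is $C_P(x)=E_P\,\delta(x,t)$. Balls $B(x,r)$ are closed. A set is *$r$-separated* if its points are at least $r$ apart.

A *feature* is a function $\varphi$ on $S$. A *mode*, *mean* or *median estimate* is a mode, mean or median of $\varphi(t)$ under $P$; for the last two $\varphi$ is real. A *convex estimate of dimension $a\ge1$* is a minimizer of $E_P L(u,t)$ over $u$ in a closed convex subset of $\mathbf R^a$. Here each $L(\cdot,t)$ is continuous and convex, with bounded sublevel sets. Means and medians are convex estimates of dimension 1.

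A *technique* asks for a bounded number of estimates in succession and reports a state $e$ that depends only on the answers. Each request may depend on the earlier answers. When an answer is not unique, the technique must cope with any of them.

A *cell* is the nonempty set of all posteriors for which a given initial sequence of answers is possible. It is *final* if the sequence is complete. The cells of a technique made of convex estimates are convex sets.

A space has *exponent $\sigma>0$ with constant $A$* if, for $0<r\le R$,

$$\text{an $r$-separated subset of a ball of radius $R$ has at most } A(R/r)^\sigma \text{ points.}\tag{1}$$

The *Assouad dimension* $\dim_A S$ is the infimum of the exponents. $S$ is *doubling* if this is finite.

An *$r$-chain* is a finite sequence with steps of length at most $r$. The *$r$-components* of a set are its classes under connection by $r$-chains within the set. A set is *$(k;r,D)$-colored* if it is a union of $k+1$ sets whose $r$-components have diameter at most $D$. $S$ has *Nagata dimension at most $k$ with constant $c$* if it is $(k;r,cr)$-colored for every $r>0$. The least such $k$ is $\dim_N S$. For $\mathbf R^a$ it is $a$ [Lang05].

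## 3. Relative Error

Following [Sher86], the *relative error* of a technique is the least $\mathcal E$ such that $C_P(e)\le(1+\mathcal E)\inf_x C_P(x)$ for every $P$ and every possible sequence of answers. The first lemma removes the reported state from the problem.

**Lemma 1.** *Consider the condition*

$$\delta(x,y)\le K\,\big(C_P(x)+C_Q(y)\big)\quad\text{for all $x,y$ and all $P,Q$ in one final cell.}\tag{2}$$

*Relative error $\mathcal E$ implies (2) with $K=2+\mathcal E$. Conversely, if (2) holds, the reports can be chosen so that the relative error is at most $3K$.*

*Proof.* If $e$ is reported for $P$, then $\delta(x,e)\le C_P(x)+C_P(e)\le(2+\mathcal E)C_P(x)$. Adding the same inequality for $Q$ and $y$ gives (2).

Conversely, for a cell $F$ put $g_F(x)=\inf_{P\in F}C_P(x)$. This function is 1-Lipschitz. For a final cell, (2) gives $\delta(x,y)\le K(g_F(x)+g_F(y))$.

Report a state $e$ with $g_F(e)\le2\inf g_F$. Such a state exists even when the infimum is 0, since a minimizing sequence is then Cauchy. For $P\in F$ and any $x$ we get $\delta(e,x)\le3K\,C_P(x)$. Hence $C_P(e)\le(1+3K)C_P(x)$. ∎

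## 4. Mode Estimation

**Proposition 1.** *If $S$ is uncountable, every technique made of mode estimates has infinite relative error.*

*Proof.* Fix $z\in S$. For $X\subset S\setminus\{z\}$ let $\mathcal P(X)$ consist of the posteriors on $X\cup\{z\}$ in which $z$ is the unique most probable state and has probability below $1/2$.

Let $X$ be uncountable and $\varphi$ a feature. Then $X$ has an uncountable subset $X'$ on which $\varphi$ is constant or injective. Throughout $\mathcal P(X')$ the mode is that constant in the first case, and $\varphi(z)$ in the second. Repeating this for each request gives an uncountable $X$ with $\mathcal P(X)$ inside one final cell.

$X$ has two distinct accumulation points $x$ and $y$. There are $P,Q\in\mathcal P(X)$ with $C_P(x)$ and $C_Q(y)$ arbitrarily small, so (2) fails. ∎

## 5. Mean Estimation

**Theorem 1.** *Some technique made of means has finite relative error if and only if $S$ is doubling. The least number $d$ of means in such a technique satisfies*

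$$\dim_A S\le d\le\lfloor\dim_A S\rfloor+1 .$$

**Theorem 2.** *Let $S$ satisfy (1), and let $0<\varepsilon<1/2$. There are a map $\Phi:S\to\mathbf R^D$, with $D=O_{A,\sigma}(\varepsilon^{-2\sigma}\log(1/\varepsilon))$, and a possibly indefinite quadratic form $q$, such that*

$$|q(\Phi(x)-\Phi(t))-\delta(x,t)|\le\varepsilon\,\delta(x,t)\quad\text{for all }x,t.$$

*Reporting a state $x$ that minimizes $q(\Phi(x)-E_P\Phi)$ has relative error at most $4\varepsilon$.*

So the best relative error attainable with finitely many means is either infinite or arbitrarily close to zero. The errors obtained below depend only on the constants in (1), not on the number of states. The upper bounds therefore apply uniformly to all finite subsets of $S$.

### 5.1. Few Means Force Small Packings

Suppose a technique with $d\ge1$ means satisfies (2) with $K\ge1$. Let $X$ be a finite $r$-separated subset of a ball of radius $R\ge r$, and put $\eta=r/(5dKR)$.

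After $i$ answers we keep a set $X_i\subset X$ with $|X_i|\ge\eta^i|X|$. For each $x\in X_i$ we keep a posterior $P_x$ supported on $X$, with $C_{P_x}(x)\le2i\eta R$. All the $P_x$ lie in one cell. At the start $P_x$ is the point mass at $x$.

Let $f$ be the next feature, and let $[a,b]$ be the range spanned by the numbers $E_{P_x}f$. Let $Q$ run along the segment joining two of the $P_x$ that attain $a$ and $b$. The mean of $f$ under $(1-\eta)P_x+\eta Q$ then sweeps a subinterval of $[a,b]$ of length $\eta(b-a)$.

Some value lies in at least $\eta|X_i|$ of these subintervals. Take it as the answer, keep the corresponding points, and replace their posteriors by the corresponding mixtures. Each expected cost grows by at most $2\eta R$.

If two points survived all $d$ answers, (2) would give $r\le4dK\eta R<r$. Hence

$$|X|\le(5dK\,R/r)^d,\tag{3}$$

and $\dim_A S\le d$. With no means at all, (2) forces $S$ to be a single point.

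### 5.2. Each Mean Removes Almost One Dimension

The next lemma gives a Hölder map all of whose level sets are thin at all scales. The moment estimate in its proof imitates local nondeterminism for Gaussian processes [Berman73]. The local lemma was used for Assouad-type maps in [Naor12]. The norm on $\mathbf R^n$ is the maximum norm.

**Lemma 2.** *Let $S$ satisfy (1). Let $n\ge1$, $0<\alpha<1$ and $\tau>\sigma-n\alpha>0$. There are constants $H,A'$ and a map $\varphi:S\to\mathbf R^n$ with $\|\varphi(x)-\varphi(y)\|\le H\delta(x,y)^\alpha$ that has the following property. For every $\theta\in\mathbf R^n$ and $0<r\le R$, an $r$-separated subset of a ball of radius $R$ on which $\|\varphi-\theta\|\le Hr^\alpha$ has at most $A'(R/r)^\tau$ points.*

*Proof.* For $i\in\mathbf Z$ let $X_i$ be a maximal $2^i$-separated set. For $p\in X_i$ put

$$b_{i,p}(x)=\min\big(1,\max(0,\,2-2^{-i}\delta(x,p))\big).$$

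At any point at most $A2^\sigma$ of the bumps of level $i$ are nonzero. Fix $o\in S$. For coefficients $a_{i,p}\in[0,1]^n$ define

$$\varphi(x)=\sum_{i}\sum_{p\in X_i}2^{i\alpha}\big(b_{i,p}(x)-b_{i,p}(o)\big)a_{i,p}.\tag{4}$$

Level $i$ contributes at most $2A2^\sigma2^{i\alpha}\min(1,2^{-i}\delta(x,y))$ to $\|\varphi(x)-\varphi(y)\|$.

Let $m$ be a large integer and put $r_j=2^{jm}$. *Block $j$* consists of the levels with $r_j/4\le2^i\le r_{j+1}/8$. Let $\varphi_j$ be the part of (4) in blocks $j$ and above. Summing geometric series gives an $H$, independent of $m$ and of the coefficients, with

$$\|\varphi(x)-\varphi(y)\|\le H\delta(x,y)^\alpha,\qquad\|\varphi(x)-\varphi_j(x)\|\le Hr_j^\alpha .$$

For $p\in X_{(j+1)m}$ let $T(j,p)=X_{jm}\cap B(p,2r_{j+1})$. Call $(j,p)$ *bad* if more than $2^{m\tau}$ points of $T(j,p)$ have values of $\varphi_j$ that are pairwise less than $7Hr_j^\alpha$ apart. We choose the coefficients so that no pair is bad.

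*The probability of a bad pair.* Fix the blocks above $j$, and draw the coefficients of block $j$ independently and uniformly. Below, $C$ denotes constants independent of $m$. Let $x_1,\dots,x_q$ be distinct points of $T(j,p)$, and let $D_l$ be the distance from $x_l$ to $\{x_1,\dots,x_{l-1}\}$.

Since $r_j\le D_l\le4r_{j+1}$, block $j$ has a level $i$ with $D_l/32\le2^i\le D_l/4$. Some bump of that level equals 1 at $x_l$ and vanishes at all the earlier points. Its coefficient enters $\varphi_j(x_l)-\varphi_j(x_1)$ with weight $2^{i\alpha}$, and enters none of the earlier differences. Given all other coefficients, the probability that $\|\varphi_j(x_l)-\varphi_j(x_1)\|<7Hr_j^\alpha$ is therefore at most $C(r_j/D_l)^{n\alpha}$.

Apply this for $l=q,\dots,2$ in turn. All $q-1$ inequalities hold with probability at most $\prod_l C(r_j/D_l)^{n\alpha}$. Now fix $x_1,\dots,x_{l-1}$ and group the choices of $x_l$ by dyadic distance. Since $\sigma>n\alpha$, (1) gives

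$$\sum_{x_l}(r_j/D_l)^{n\alpha}\le Cq\,2^{m(\sigma-n\alpha)} .$$

The expected number of $q$-tuples satisfying all the inequalities is thus at most $C_q2^{m\sigma}2^{m(q-1)(\sigma-n\alpha)}$. Once $2^{m\tau}\ge2q$, a bad pair supplies at least $(2^{m\tau}/2)^q$ such tuples. By Markov's inequality,

$$\Pr[(j,p)\text{ is bad}]\le C_q'\,2^{m\,(n\alpha-q(\tau-\sigma+n\alpha))}.\tag{5}$$

Choose $q$ so that the exponent is negative. Then (5) tends to 0 as $m$ grows.

*Avoiding all bad pairs.* Within block $j$, the event for $(j,p)$ depends only on coefficients at points within $3r_{j+1}$ of $p$. So it shares coefficients with at most $\Delta=A6^\sigma$ others. Fix $m$ so large that (5) is at most $1/(4\Delta)$.

By the Lovász local lemma [Erdős75], any finite set of these events can be avoided. Working from the highest block down, any finite set of bad pairs, in any blocks, can be avoided. Each bad event is open in the compact product space of coefficients. Hence all of them can be avoided at once.

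*Counting.* Given $\theta$ and $B(x,R)$, let $j$ be least with $r_j\ge r$, and let $j'$ be least with $r_{j'}\ge R$. Suppose $y\in B(x,R)$ and $\|\varphi(y)-\theta\|\le Hr^\alpha$. For $j\le l\le j'$ choose $p_l\in X_{lm}$ within $r_l$ of $y$.

Then $\|\varphi_l(p_l)-\theta\|\le3Hr_l^\alpha$, and $p_l\in T(l,p_{l+1})$ for $l<j'$. As no pair is bad, each $p_{l+1}$ leaves at most $2^{m\tau}$ possibilities for $p_l$.

There are at most $A2^\sigma$ possibilities for $p_{j'}$. Each $p_j$ accounts for at most $A2^{m\sigma}$ points of an $r$-separated set. Since $2^{m(j'-j)}\le2^mR/r$, the lemma follows. ∎

### 5.3. One More Mean Finishes

The following fact is contained in [Luukkainen94] together with standard arguments. A short proof is included.

**Lemma 3.** *If $W$ has an exponent $\tau<1$, there is $f:W\to\mathbf R$ with $\delta(x,y)/c_1\le|f(x)-f(y)|\le\delta(x,y)$. Here $c_1$ depends only on $\tau$ and the constant $A$ of $W$.*

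*Proof.* An $r$-chain that gets as far as $R$ from its start contains $\lfloor R/2r\rfloor$ points that are $r$-separated and within $R$ of the start. Since $\tau<1$, this bounds $R/r$. So $r$-components have diameter at most $cr$, for some $c\ge1$.

Choose $\lambda\ge2$ with $A(c\lambda)^\tau\le\lambda/4$. Each $\lambda^{j+1}$-component contains at most $\lambda/4$ of the $\lambda^j$-components. Number these $0,1,2,\dots$, and let $n_j(x)$ be the number of the one containing $x$. Fix $o\in W$ and put $f(x)=\sum_j(n_j(x)-n_j(o))\lambda^j$.

Let $j$ be the greatest level at which $x$ and $y$ lie in different components. Then $\lambda^j<\delta(x,y)\le c\lambda^{j+1}$. The levels below $j$ contribute at most $\lambda^j/2$ to $f(x)-f(y)$, so $\lambda^j/2\le|f(x)-f(y)|\le\lambda^{j+1}$. Divide $f$ by $\lambda$. ∎

Now let $n=\lfloor\dim_A S\rfloor$. Choose an exponent $\sigma\in(n,n+1)$, and choose $\alpha,\tau<1$ with $\tau>\sigma-n\alpha$. Ask for the $n$ means of the map $\varphi$ of Lemma 2; if $n=0$, ask for nothing. Let $\theta$ be the answer, $F$ the cell, and $g=g_F$.

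For $P\in F$, Jensen's inequality gives $\|\varphi(x)-\theta\|\le H\,C_P(x)^\alpha$. Therefore

$$\text{an $r$-separated subset of } B(x,R)\cap\{g\le r\}\text{ has at most }A'(R/r)^\tau\text{ points.}\tag{6}$$

For $n=0$ this is immediate from (1).

Let $W$ be a maximal set whose distinct points satisfy $\delta(y,y')\ge\frac12\max(g(y),g(y'))$. Since $g$ is 1-Lipschitz, maximality puts a point of $W$ within $g(x)$ of every $x$.

The set $W$ has exponent $\tau$. To see this, divide an $r$-separated subset of $W\cap B(x,R)$ according to the value of $g$.

- The points with $g\le r$ are counted by (6).
- For $v=2r,4r,\dots$ with $v\le8R$, the points with $v/2<g\le v$ are $v/4$-separated. By (6) at scale $v$, followed by (1), there are at most $A4^\sigma A'(8R/v)^\tau$ of them. These bounds sum to $O((R/r)^\tau)$.
- At most one point has $g>4R$.

Take $f$ from Lemma 3 and extend it to a 1-Lipschitz function on $S$. Ask for its mean.

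Suppose $P,Q\in F$ give the same answer. For any $x,y$, choose $x',y'\in W$ with $\delta(x,x')\le C_P(x)$ and $\delta(y,y')\le C_Q(y)$. Then $|f(x')-E_Pf|\le2C_P(x)$, and likewise for $y'$. So $\delta(x',y')\le2c_1(C_P(x)+C_Q(y))$, and (2) holds with $K=2c_1+1$. This proves Theorem 1.

As an example, consider image velocities in the plane with the robust cost $\|x-t\|^{0.8}$. The Assouad dimension is $2.5$. Three means suffice, and no two do, however the features are chosen. At integer dimensions both ends of Theorem 1 occur: Euclidean distance on $\mathbf R^n$ needs $n$ means, and a two-point space, of dimension 0, needs one.

### 5.4. A Finite Relative Error Can Be Made Arbitrarily Small

Here I prove Theorem 2. The cost is split into scales, and widely separated scales then share coordinates, as in [Assouad83] and [HarPeled06]. It is enough to obtain error $11\varepsilon$ for $\varepsilon\le1/4$.

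Put $\kappa_i(v)=\min(v,2^{i+1})-\min(v,2^i)$, so that $\sum_{i\in\mathbf Z}\kappa_i(v)=v$ for $v\ge0$. Take a maximal $\varepsilon2^i$-separated set. Divide it greedily into $M=O(\varepsilon^{-2\sigma})$ classes $X_{i,c}$, so that points of one class are more than $2^{i+2}/\varepsilon$ apart.

Normalizing bumps like those of Section 5.2 gives a partition of unity $\psi_p$ indexed by this set, with $\psi_p$ supported in $B(p,2\varepsilon2^i)$. Define

$$u_{i,c}=\sum_{p\in X_{i,c}}\psi_p,\qquad v_{i,c}(y)=\kappa_i\big(\operatorname{dist}(y,X_{i,c})\big),\qquad K_i(x,y)=\sum_c u_{i,c}(x)v_{i,c}(y).$$

Each $u_{i,c}$ is $B2^{-i}$-Lipschitz, where $1\le B=O(1/\varepsilon)$.

Write $\rho=\delta(x,y)$. If $\rho\le2^i/\varepsilon$ and $\psi_p(x)>0$, then $p$ is the point of its class nearest to $y$. In that case $K_i(x,y)=\sum_p\psi_p(x)\kappa_i(\delta(p,y))$. It follows that $|K_i(x,y)-\kappa_i(\rho)|$ is

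- zero if $\rho\le2^{i-1}$;
- at most $2\varepsilon2^i$ if $2^{i-1}<\rho\le2^i/\varepsilon$;
- at most $2^i$ otherwise.

Thus $K_i(x,x)=0$, and

$$\Big|\sum_iK_i(x,y)-\rho\Big|\le10\varepsilon\rho.\tag{7}$$

Fix $o\in S$ and an integer $m$. For each class $c$ and each residue $a$ modulo $m$, put

$$U_{a,c}=\sum_{i\equiv a}2^{i/2}\big(u_{i,c}-u_{i,c}(o)\big),\qquad V_{a,c}=\sum_{i\equiv a}2^{-i/2}\big(v_{i,c}-v_{i,c}(o)\big).$$

Let $\Phi$ list these $2mM$ functions, and let $q=-\frac12\sum_{a,c}U_{a,c}V_{a,c}$ as a form in the coordinates.

Put $l=\log_2\rho$. Between $x$ and $y$, the $i$th term of $U_{a,c}$ changes by at most $B\sqrt\rho\,2^{-|i-l|/2}$. The same bound without $B$ holds for $V_{a,c}$. So the series converge and $\Phi$ is continuous.

Expand $q(\Phi(x)-\Phi(y))$. The products of terms with equal indices sum to $\frac12\sum_i(K_i(x,y)+K_i(y,x))$. The remaining products total at most

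$$MB\rho\sum_{|i-i'|\ge m}2^{-(|i-l|+|i'-l|)/2}=O\big(MB\,2^{-m/4}\big)\rho .$$

This is at most $\varepsilon\rho$ for a suitable $m=O(\log(1/\varepsilon))$. Together with (7), that proves the approximation.

Finally, $E_P\,q(\Phi(x)-\Phi(t))$ differs from $q(\Phi(x)-E_P\Phi)$ by a term independent of $x$. A minimizer exists because balls in a complete doubling space are compact. With $\varepsilon$ as in the theorem, its expected cost is within a factor $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ of the optimum. ∎

Two questions remain open. One is which spaces of integer dimension need the extra mean. The other is the best dependence on $\varepsilon$ in Theorem 2.

## 6. Median Estimation

**Theorem 3.** *(a) If $S$ has Nagata dimension at most $k$ with constant $c$, then $k+1$ successive medians achieve a relative error bounded by a polynomial in $k$ and $c$.*

*(b) Let $S$ be doubling. If a technique made of convex estimates, of total dimension at most $d$, has finite relative error, then $d\ge\dim_N S$.*

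For a doubling cost function, then, medians come within one of the best that any convex estimates can do.

### 6.1. One Median for Each Color Suffices

The orders used here come from nested covers, as in [Lang05] and [Erschler21].

**Lemma 4.** *Let $\lambda\ge c+4$. For each $j\in\mathbf Z$, let $V_j\subset S$ have $3\lambda^j$-components of diameter at most $c\lambda^j$. There is a real feature $\varphi$ with the following property. If $x,y\in V_j$, $P(B(x,\lambda^j))>\frac12$, $Q(B(y,\lambda^j))>\frac12$, and $\varphi$ has a common median under $P$ and $Q$, then $\delta(x,y)\le\lambda^{j+1}$.*

*Proof.* Call $B(v,\lambda^i)$, for $v\in V_i$, a ball of level $i$. Two points are *$j$-equivalent* if they are equal or are joined by a finite chain of overlapping balls of levels at most $j$.

Such points are at most $\lambda^{j+1}$ apart, by induction on the number of levels in the chain. Indeed, each stretch of lower-level balls spans at most $\lambda^j$. So the centers of successive balls of level $j$ form a $3\lambda^j$-chain in $V_j$. The ends of the whole chain are then within $(c+4)\lambda^j$ of each other.

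These equivalence relations are nested, and distinct points are inequivalent for small $j$. Order the classes of each level arbitrarily. Compare two points by their classes at the last level at which they are inequivalent. If there is no last level, compare them by a fixed order on the classes of the union of all the relations. This gives a total order in which every class is an interval.

By separability, only countably many classes $L_1,L_2,\dots$ contain a ball. Let $\varphi_m$ be 0 before $L_m$, 1 on it and 2 after it, and put $\varphi=\sum_m2^{-m}\varphi_m$. Disjoint classes in the list have images under $\varphi$ with disjoint convex hulls.

A median lies in the hull of the image of any set of probability above $\frac12$. So the $j$-classes of $x$ and $y$ coincide. ∎

To prove Theorem 3(a), put $\lambda=3c+4$. Let $V_{0,j},\dots,V_{k,j}$ be a $(k;3\lambda^j,3c\lambda^j)$-coloring of $S$. Ask for the $k$ medians that Lemma 4 provides for the colors $0,\dots,k-1$. Let $F$ be the resulting cell, and put

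$$X_j=\{x:\ P(B(x,\lambda^j))>\tfrac12\text{ for some }P\in F\}.$$

For $a<k$ the set $X_j\cap V_{a,j}$ has diameter at most $\lambda^{j+1}$. The rest of $X_j$ lies in $V_{k,j}$.

Shorten a $3\lambda^j$-chain in $X_j$ by jumping from its first to its last visit to each of those $k$ small sets. At most $k$ jumps and $k+1$ stretches in $V_{k,j}$ remain. So the $3\lambda^j$-components of $X_j$ have diameter at most $c'\lambda^j$, where $c'=(k+1)(3c+\lambda+6)$.

Let $\mu=\lambda^m$ be the least power of $\lambda$ that is at least $c'+4$. Ask for the median that Lemma 4 provides for the base $\mu$ and the sets $X_{mj}$.

Let $P,Q$ lie in one final cell, and let $\mu^j>2\max(C_P(x),C_Q(y))$. By Markov's inequality, $P(B(x,\mu^j))$ and $Q(B(y,\mu^j))$ exceed $\frac12$. So $x,y\in X_{mj}$, and $\delta(x,y)\le\mu^{j+1}$. Taking $j$ as small as possible gives (2) with $K=2\mu^2$. ∎

For example, weighted planar graphs have Nagata dimension at most 2 with a universal constant [Liu23]. So three medians serve every planar shortest-path cost with one universal relative error. By (3), no fixed number of means does this even for stars.

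### 6.2. Colorings Can Be Multiplied and Merged

The next two lemmas are standard tools of dimension theory [Ostrand65] [Brodskiy08].

**Lemma 5.** *Let $Y=A_0\cup\dots\cup A_k$, let $n\ge1$, and put $r=s/(6n)$. There are $n$ subsets of $Y$ such that each point is missing from at most $k$ of them. An $r$-chain in one of these subsets meets at most one $s$-component of each $A_i$, and lies within $s/2$ of a single such component.*

*Proof.* Put $f_i=\operatorname{dist}(\cdot,A_i)$. For $b=1,\dots,n$ let $V_b$ be the set where $|f_i-3br|>r$ for all $i$. At each point some $f_i$ vanishes, and each of the others excludes at most one $b$.

Along an $r$-chain in $V_b$, each $f_i$ stays on one side of $3br$, and at least one stays below. If $f_i$ stays above, the chain misses $A_i$. If it stays below, choose a point of $A_i$ within $3br-r$ of each point of the chain, taking the point itself when possible. The chosen points form an $s$-chain. ∎

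**Lemma 6.** *Suppose $0<r\le s_0$, $s_i\le D_i$ for $0\le i\le q$, and $5D_{i-1}\le s_i$ for $1\le i\le q$. If the $s_i$-components of $A_i$ have diameter at most $D_i$, then the $r$-components of $A_0\cup\dots\cup A_q$ have diameter at most $3D_q$.*

*Proof.* By induction, the parts of an $r$-chain outside $A_q$ have diameter at most $3D_{q-1}$. So successive visits to $A_q$ are at most $3D_{q-1}+2r\le s_q$ apart, and they lie in one $s_q$-component. If there is a visit, every point of the chain is within $s_q$ of one. ∎

### 6.3. No Convex Technique Goes Below the Nagata Dimension

**Lemma 7.** *Let $Z$ be a compact metric space, and let $z\mapsto P_z$ be a continuous family of posteriors on a fixed finite set. For a convex estimate of dimension $a$, let $Z_u$ be the set of $z$ for which $u$ is a possible answer. For every $\xi>0$ there are $s>0$ and a partition $Z=A_0\cup\dots\cup A_a$ such that each $s$-component of each $A_i$ lies within $\xi$ of a single $Z_u$.*

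*Proof.* Let $\gamma_\eta(z)$ be the unique minimizer of $E_{P_z}L(u,t)+\eta\|u\|_2^2$. It is continuous in $z$, and bounded uniformly for $0<\eta\le1$.

For small $\eta$, the preimage under $\gamma_\eta$ of any set of diameter at most $\eta$ lies within $\xi$ of some $Z_u$. Otherwise, along a sequence $\eta_n\to0$, the offending sets converge to a point $u$. Their preimages contain points $z_n$ farther than $\xi$ from $Z_u$, and we may assume $z_n\to z$. Since $\gamma_{\eta_n}(z_n)\to u$, continuity gives $z\in Z_u$, a contradiction.

Fix such an $\eta$, and take an $(a;s',\eta)$-coloring of $\mathbf R^a$ with $s'>0$. Pull it back by the uniformly continuous map $\gamma_\eta$. ∎

Now assume the hypotheses of Theorem 3(b), so that (2) holds. For a cell $F$ put

$$S_F(r)=\{y:\text{ some }P\in F\text{ is supported in }B(y,r)\}.$$

Say that $F$ has *budget $j$* if the estimates still to be requested always have total dimension at most $j$. I prove the following claim by induction on $j$.

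**Claim.** *For every $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$ such that $B(x,R)\cap S_F(\eta R)$ is $(j;\eta R,\varepsilon R)$-colored, for every ball and every cell $F$ of budget $j$.*

For a final cell, (2) bounds the diameter of $S_F(\eta R)$ by $2K\eta R$. This settles $j=0$.

Suppose the claim holds below $j$ but fails for $j$ and some $\varepsilon$. Take counterexamples $F_n$, $B(x_n,R_n)$ with $\eta=1/n$, and rescale the metric in each so that $R_n=1$. Put $Y_n=B(x_n,1)\cap S_{F_n}(1/n)$. For large $n$ the cell $F_n$ is not final. Passing to a subsequence, we may assume that the next estimate always has the same dimension $a$, with $1\le a\le j$.

*A compact limit.* By (1) and Gromov's compactness theorem, a subsequence of the $Y_n$ converges to a compact metric space $Z$. That is, there are maps $\pi_n:Z\to Y_n$ that change distances by at most $\xi_n$ and have $\xi_n$-dense image, where $1/n\le\xi_n\to0$.

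Take a finite $\xi_n$-dense subset of $Z$. For each of its points $w$, choose a posterior in $F_n$ supported within $1/n$ of $\pi_n(w)$. Mix these posteriors by a partition of unity supported on the balls of radius $2\xi_n$ about the points $w$. This gives a continuous family $P_z\in F_n$, with $P_z$ supported within $4\xi_n$ of $\pi_n(z)$.

Apply Lemma 7 with $\xi=\xi_n$, and call the $s$-components of the $A_i$ *pieces*. For a piece within $\xi_n$ of $Z_u$, let $F'$ be the cell reached from $F_n$ by the answer $u$. Then $\pi_n$ maps the piece into $B(x_n,1)\cap S_{F'}(6\xi_n)$, and $F'$ has budget $j-a$.

*Coloring the pieces.* Let $D>0$, and take $\eta$ from the claim for $j-a$ and $D/4$. For large $n$, every piece is $(j-a;\eta/2,D/2)$-colored. Put $s(D)=\eta/(12(j+1))$. By Lemma 5, every piece has $j+1$ subsets whose $s(D)$-components have diameter at most $D$, with each point of the piece missing from at most $j-a$ of them.

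Put $D_a=\varepsilon/6$, $s_i=s(D_i)$ and $D_{i-1}=s_i/5$. Fix one $n$ that is large enough for all of $D_0,\dots,D_a$. Use $D_i$ on the pieces of $A_i$. For $b=0,\dots,j$, let $U_b$ be the union over all pieces of their $b$th subsets.

*Coloring the limit.* Apply Lemma 5 to $A_0,\dots,A_a$. It gives sets $V_0,\dots,V_j$, with each point missing from at most $a$ of them. It also gives an $r>0$, which we may decrease so that $r\le s_0$.

Each point is missing from at most $(j-a)+a$ of the $j+1$ sets $U_b\cap V_b$, so these sets cover $Z$. An $r$-chain in $U_b\cap V_b$ meets at most one piece of each $A_i$. By Lemma 6 its diameter is at most $3D_a$. Thus $Z$ is $(j;r,\varepsilon/2)$-colored.

This coloring is now fixed. For large $n'$, give each point of $Y_{n'}$ the color of a point of $Z$ whose image under $\pi_{n'}$ is within $\xi_{n'}$ of it. Distances change by at most $3\xi_{n'}$, so $Y_{n'}$ is $(j;1/n',\varepsilon)$-colored. This contradiction proves the claim.

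*From balls to the whole space.* The last step follows an idea of [Buyalo08]. For the initial cell, $S_F(r)=S$. So every ball of radius $R$ is $(d;\eta(\varepsilon)R,\varepsilon R)$-colored.

Divide a maximal $R$-separated set into classes $0,\dots,q$, so that points of one class are more than $4R$ apart. By (1), $q$ can be taken independent of $R$. Put $D_q=R$, $s_i=\eta(D_i/R)R$ and $D_{i-1}=s_i/5$.

Give a $(d;s_i,D_i)$-coloring to the ball of radius $R$ about each point of class $i$. These balls cover $S$, and those of one class are more than $2R$ apart. Applying Lemma 6 to each color shows that $S$ is $(d;s_0,3R)$-colored. Since $s_0/R$ does not depend on $R$, we have $\dim_N S\le d$. ∎

In the velocity example of Section 5.3 the Nagata dimension is 2. The two coordinatewise medians have finite relative error, by Markov's inequality, and no single convex estimate of dimension 1 does. So that cost needs exactly three means but exactly two medians.

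### 6.4. Without Doubling the Converse Holds Up to a Very Slowly Growing Factor

Let $\log^*N$ be the number of times $\log_2$ must be applied to bring $N$ down to at most 1.

**Theorem 4.** *Let $S$ have $N\ge2$ states. Suppose $d$ successive convex estimates of dimension 1 achieve relative error $\mathcal E$. Then $S$ has Nagata dimension at most $2^{O(d\log^*N)}$, with constant $(2+\mathcal E)\,d\,2^{O(\log^*N)}$.*

*The dependence on $N$ cannot be removed. There are arbitrarily large spaces on which four medians have relative error at most 120, but on which Nagata dimension at most $k$ with constant $c$ forces $\max(k+1,c)=\Omega(\log^*N)$.*

The recursion in the next lemma adapts the one used for private interior points in [Bun15].

**Lemma 8.** *For $M\ge2$ there are $L,q\le2^{O(\log^*M)}$ with the following property. Let each vertex $x$ of a graph have nonempty integer intervals $J_0(x),\dots,J_L(x)\subset\{1,\dots,M\}$. Suppose $J_i(x)\subset J_{i+1}(y)$ whenever $y$ equals or is adjacent to $x$. Then one can choose $\theta(x)\in J_L(x)$, and color the vertices with $q$ colors, so that adjacent vertices of one color have the same $\theta$.*

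*Proof.* For $M\le4$ take $L=0$, and use $\theta$ itself as the color. It suffices to pass from $(L,q)$ for $\lfloor\log_2M\rfloor+1$ values to $(2L+1,4q)$ for $M$ values.

Put $\ell_i(x)=\lfloor\log_2|J_i(x)|\rfloor$. The intervals $[\ell_{L+1-i}(x),\ell_{L+1+i}(x)]$, for $0\le i\le L$, satisfy the hypothesis. Select a value $\ell(x)$ and a color from them. Then $|J_1(x)|<2^{\ell(x)+1}$ and $|J_{2L+1}(x)|\ge2^{\ell(x)}$.

Fix $z(x)\in J_0(x)$. Let $\theta(x)$ be a multiple of $2^{\ell(x)}$ in $J_{2L+1}(x)$ at distance less than $2^{\ell(x)}$ from $z(x)$.

Adjacent vertices $x,y$ of one color have the same $\ell$, and $z(x),z(y)\in J_1(x)$. So $|\theta(x)-\theta(y)|<4\cdot2^\ell$. Refining the color by $\theta/2^\ell$ modulo 4 finishes the proof. ∎

*Proof of Theorem 4.* Fix $r>0$, and take $L,q$ from Lemma 8 for $M=N$. After $i$ steps we keep a coloring of $S$ with $q^i$ colors. Each $x$ has a sequence of $i$ answers, and a posterior $P_x$ in the corresponding cell that is supported in $B(x,iLr)$. States of one color within distance $r$ have the same sequence. At the start $P_x$ is the point mass at $x$.

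Join states of one color that are within distance $r$. Within a component of this graph the next request is the same. Let $a(x)$ be an answer for $P_x$, and identify these answers with their ranks. Let $J_h(x)$ be the interval spanned by $a$ on the states within $h$ edges of $x$.

Lemma 8 gives a value $\theta(x)$ between $a(y)$ and $a(y')$, for some $y,y'$ within $L$ edges of $x$. If $\theta(x)$ is strictly between them, the expected losses under $P_y$ and $P_{y'}$ have subgradients of opposite weak signs at $\theta(x)$. So in every case $\theta(x)$ is a possible answer for some mixture of $P_y$ and $P_{y'}$. Make this mixture the new $P_x$, append $\theta(x)$ to the sequence, and refine the coloring.

After $d$ steps, the states of an $r$-component of one color share a final cell. By Lemma 1 the component has diameter at most $2(2+\mathcal E)dLr$. This proves the first assertion.

*The example.* It is a shift graph. Let $n$ be even, and consider all increasing $n$-tuples of integers. Join $(x_1,\dots,x_n)$ to $(x_2,\dots,x_{n+1})$, and let $\delta$ be the graph distance. The diameter is at most $2n$. Let $S$ consist of the tuples with entries in $\{1,\dots,M\}$.

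Choose $M$ so that every coloring of $S$ with $n$ colors has $2n$ integers all of whose $n$-tuples get the same color. By [Erdős52], a tower of height $O(n)$ suffices, so $n=\Omega(\log^*N)$. Such a set of integers contains a 1-chain of one color between two disjoint tuples, and disjoint tuples are at least $n$ apart. Hence $k+1>n$ or $c\ge n$.

For the technique, first ask for a median $\theta$ of $t_{n/2}$. Then ask for medians of three more features:

- the number $h(t)$ of entries that are at most $\theta$;
- the lexicographic rank of the list of those entries, read downward;
- the lexicographic rank of the list of the other entries, read upward.

Let $P,Q$ give the same four answers, and put $r=\lfloor2\max(C_P(x),C_Q(y))\rfloor$. Then $P(B(x,r))$ and $Q(B(y,r))$ exceed $\frac12$. If $r\ge n/10$, then $\delta(x,y)\le20r$ at once.

Otherwise, every tuple in $B(x,r)$ contains the block $x_{r+1},\dots,x_{n-r}$, displaced by at most $r$ places, and $\theta$ falls inside that block. So on $B(x,r)$ the feature $h$ is within $r$ of $h(x)$. The two lists have fixed prefixes there, of lengths $h(x)-r$ and $n-h(x)-r$. The same holds for $y$.

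The common medians force $|h(x)-h(y)|\le2r$. For each list they also force one of the two prefixes to extend the other. Hence $x$ and $y$ share a block of at least $n-4r$ consecutive entries.

Shift the block to the left end of the tuple, then to the right end, then to its place in $y$, writing the entries of $y$ on the way. This takes at most $12r$ steps. So (2) holds with $K=40$. ∎

It is open whether Theorem 4 extends to convex estimates of higher dimension. The exact rate of growth in $N$ is also open.

## 7. Conclusions

For metric cost functions I have determined when mean estimation can have finite relative error: exactly when the cost is doubling. The number of means required is the Assouad dimension, to within one. The same cost functions are approximated, to any relative precision, by quadratic forms in finitely many coordinates. So for them the relative error of mean estimation can be made as small as one likes.

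For doubling costs the number of medians required is the Nagata dimension, to within one, and no other convex estimates can save more than one. Medians also serve many costs that no finite number of means can serve. Outside the doubling case the converse is proved only for estimates of dimension 1, and only up to the factors in Theorem 4.

These results say which kind of statistic a system should keep, and how many. They are existence results. The constants in Theorems 1 and 3 have not been optimized, and efficient computation of the features is not addressed.
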